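# A Short Tracking Analysis for Adaptive Low-rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive singular value thresholding (ASVT) follows a moving low-rank matrix using one update per batch of noisy entries. This paper revisits the ASVT tracking theorem of Tripathi, Mohan, and Rajawat. A scalar example shows that the theorem is false with its published constants. A corrected theorem is proved under the same assumptions, retaining both the almost sure conclusion and the exponential bound, and strengthening the latter to mean square. The proof measures progress by a distance to a fixed spectral norm ball, and needs no duality, subgradient calculus, or martingale convergence theorem. Every term of the mean-square bound is necessary up to an absolute constant. The tracking theorems for two companion algorithms are corrected by the same argument.**

***Index Terms*—Least mean squares, matrix completion, singular value thresholding, tracking error**

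## I. Introduction

The least mean square (LMS) filter follows a changing parameter by taking one gradient step per measurement. Its error consists of a decaying transient, a fluctuation due to noise, and a lag due to the motion of the parameter. Regularized versions of the filter also exploit structure such as sparsity or low rank, at the price of a nonlinear recursion.

For partially observed low-rank matrices, Tripathi, Mohan, and Rajawat [1] proposed three such filters: adaptive singular value thresholding (ASVT), singular value regularized LMS (SVR-LMS), and proximal LMS (PLMS). Their main result, [1, Theorem 1], bounds the tracking error of ASVT. Its proof compares the internal state of the filter with a moving dual solution. The difficulty is that the dual solution can jump even when the target barely moves.

This paper avoids the moving dual solution. It follows instead the distance from the state minus the target to a fixed convex set. The mean update contracts this distance by convexity, and the motion of the target enters through the triangle inequality.

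The statement has to change as well. **As published, [1, Theorem 1] is false, so no proof of its literal statement exists.** Theorem 1 below keeps its hypotheses and the form of all its conclusions, and corrects its constants. The noise term improves. The other terms grow, and examples show that they must.

Sec. I-A discusses earlier work, and Sec. II recalls the model and the published claim. Sec. III states the results, Sec. IV gives the counterexample and lower bounds, and Sec. V concludes. The upper bounds are proved in the appendices.

### A. Related Work

ASVT descends from singular value thresholding [2] and from the online linearized Bregman iteration, whose analysis in [3] assumes a constant parameter. For fixed data, linear convergence of related iterations is established in [4], [5] through restricted strong convexity or error bounds. In particular, [4] uses the distance to the dual solution set, which is the nearest precedent for the distance used here. I am not aware of a tracking proof for ASVT other than that in [1], or of an earlier correction to it.

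Tracking by gradient and proximal gradient methods is well understood [6]–[9]. The division into transient, noise, and drift terms appears in [8, Theorem 3], tightness of the drift term is studied in [7], and recursions for the root mean-square error appear in [9]. These methods update the estimate itself, whereas ASVT updates a hidden state that the estimate does not determine. Theorems 2 and 3 below are routine instances of that line of analysis. The contribution lies in Theorem 1 and the examples.

Two further ingredients are borrowed. The block construction in Lemma 1 is suggested by Watson's description of the nuclear norm subdifferential [10]. The stopping time estimate in Lemma 2 is Foster's drift argument [11], a version of which also underlies [1, Lemma 1].

Throughout, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms, and $\|\cdot\|$ is the Euclidean norm of a vector. The entrywise product is $\odot$, the all-one matrix is $\mathbf 1$, and $[x]_+=\max(x,0)$. Equation numbers quoted from [1] refer to its accepted version.

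## II. Problem Formulation and Background

The targets $\mathbf X_t^\star\in\mathbb R^{M\times N}$, $t\ge1$, have rank at most $r$. This is no restriction, since $r=\min(M,N)$ is allowed. At time $t$, a 0-1 mask $\mathbf J_t$ reveals some entries of $\mathbf M_t=\mathbf X_t^\star+\mathbf E_t$. The error of an estimate $\hat{\mathbf X}_t$ is written $\boldsymbol\Delta_t:=\hat{\mathbf X}_t-\mathbf X_t^\star$.

For $\lambda\ge0$, the operator $\mathbf D_\lambda$ replaces each singular value $x$ of its argument by $[x-\lambda]_+$. It is the proximity operator of $\lambda$ times the nuclear norm [2, Theorem 2.1]. Like every proximity operator of a convex function [12], it is non-expansive:

$$\|\mathbf D_\lambda(\mathbf A)-\mathbf D_\lambda(\mathbf B)\|_F\le\|\mathbf A-\mathbf B\|_F. \tag{1}$$

This is the only cited result used in the proofs. Given a step size $\mu$ and a deterministic $\mathbf Y_1$, the ASVT iterates are

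$$\hat{\mathbf X}_t=\mathbf D_\lambda(\mathbf Y_t),\qquad \mathbf Y_{t+1}=\mathbf Y_t+\mu\mathbf J_t\odot(\mathbf M_t-\hat{\mathbf X}_t). \tag{2}$$

Let $\mathbf Y_1^\star$ be any matrix with $\mathbf D_\lambda(\mathbf Y_1^\star)=\mathbf X_1^\star$, which is the property of the dual solution used in [1, (67)]. Set $B:=\|\mathbf Y_1-\mathbf Y_1^\star\|_F$. Denote the sampling probability, noise level, and drift bound by $\rho$, $\sigma$, and $\alpha$ (see Sec. III-A), and let $\gamma:=\rho\mu(2-\mu)$.

For $0<\mu<1$ and $\eta>0$, [1, Theorem 1] asserts that

$$\min_{1\le t\le T+1}\|\boldsymbol\Delta_t\|_F\le\psi_0+\eta\ \text{ a.s.},\qquad \mathbb E[T]\le B/\eta, \tag{3}$$

$$\mathbb E\|\boldsymbol\Delta_t\|_F\le(1-\gamma)^tB+\psi_0, \tag{4}$$

where $T$ is a random time and $\psi_0:=2\rho\lambda+(\mu\sigma+\alpha)/\gamma$.

## III. Proposed Analysis

This section isolates the step shared by the three algorithms, and then states a tracking theorem for each.

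### A. The Least Mean Squares Step

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $\{\mathbf J_\tau,\mathbf E_\tau\}_{\tau<t}$, with $\mathcal F_1$ trivial. The assumptions are those of [1].

**A1.** The mask $\mathbf J_t$ is independent of the noise $\mathbf E_t$, with $\mathbb E[\mathbf E_t]=\mathbf 0$ and $\mathbb E[\mathbf J_t]=\rho\mathbf 1$ for some $0<\rho<1$.

**A2.** The pairs $(\mathbf J_t,\mathbf E_t)$ are i.i.d. over time, and $\sigma^2:=\mathbb E\|\mathbf J_t\odot\mathbf E_t\|_F^2<\infty$.

**A3.** The targets satisfy $\|\mathbf X_{t+1}^\star-\mathbf X_t^\star\|_F\le\alpha$.

Entries within one mask may be dependent. The target $\mathbf X_t^\star$ may be deterministic or, more generally, $\mathcal F_t$-measurable, so an adversary may choose it using the past.

For $0<\mu\le1$, define

$$p:=\rho\mu,\qquad s:=\mu\sqrt{\rho(1-\rho)},\qquad q:=\sqrt{1-\gamma}.$$

Since $s^2=p(\mu-p)\le p(1-p)$, these constants satisfy

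$$(1-p)^2+s^2=q^2,\qquad (1-p)^2+2s^2\le1,\qquad p/2\le1-q\le p. \tag{5}$$

The LMS increment splits into its conditional mean and a fluctuation:

$$\mu\mathbf J_t\odot(\mathbf M_t-\hat{\mathbf X}_t)=-p\boldsymbol\Delta_t+\mathbf W_t, \tag{6}$$

where $\mathbf W_t:=\mu(\rho\mathbf 1-\mathbf J_t)\odot\boldsymbol\Delta_t+\mu\mathbf J_t\odot\mathbf E_t$. Given $\mathcal F_t$, both summands of $\mathbf W_t$ have mean zero. So does their inner product, because $\mathbf E_t$ is centered and independent of $\mathbf J_t$. Each entry of $\mathbf J_t$ has variance $\rho(1-\rho)$. Hence every $\mathcal F_t$-measurable matrix $\mathbf A$ satisfies

$$\mathbb E\big[\|\mathbf A+\mathbf W_t\|_F^2\mid\mathcal F_t\big]=\|\mathbf A\|_F^2+s^2\|\boldsymbol\Delta_t\|_F^2+\mu^2\sigma^2. \tag{7}$$

### B. Adaptive Singular Value Thresholding

The main result is the following replacement for (3)–(4). Its proof is in Appendix B.

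**Theorem 1.** *Assume A1–A3, and let $0<\mu\le1$, $\lambda\ge0$, and $\eta>0$. There is a random time $T$ such that the ASVT iterates satisfy*

$$\min_{1\le t\le T+1}\|\boldsymbol\Delta_t\|_F\le\psi+\eta\ \text{ a.s.},\qquad \mathbb E[T]\le\frac{B}{(1-q)\eta}, \tag{8}$$

*and, for every $t\ge1$,*

$$\mathbb E\|\boldsymbol\Delta_t\|_F\le\sqrt{\mathbb E\|\boldsymbol\Delta_t\|_F^2}\le q^{t-1}B+\psi, \tag{9}$$

*where*

$$\psi=\psi_{asvt}:=7\lambda\sqrt r+\frac{\mu\sigma}{\sqrt\gamma}+\frac{\alpha}{1-q}. \tag{10}$$

Like the published claim, the bound has no explicit dependence on the matrix dimensions or the ranks of the iterates. It also covers $\mu=1$, the value used in the localization experiments of [1]. Table I compares the two statements.

**TABLE I.** Published and corrected bounds.

| Quantity | Claimed in [1] | Theorem 1 | Worst case (Sec. IV) |
|---|---|---|---|
| Transient factor | $q^{2t}$ | $q^{t-1}$ | attained |
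| Noise term | $\mu\sigma/\gamma$ | $\mu\sigma/\sqrt\gamma$ | attained in mean square |
| Drift term | $\alpha/\gamma$ | $\alpha/(1-q)$ | at least $\alpha/(2(1-q))$ |
| Threshold term | $2\rho\lambda$ | $7\lambda\sqrt r$ | at least $\lambda\sqrt r/64$ in (9) |
| $\mathbb E[T]$ | $B/\eta$ | $B/((1-q)\eta)$ | at least $B/(16(1-q)\eta)$ |

### C. Singular Value Regularized LMS

Let $\hat{\mathbf X}_t=\mathbf U_t\boldsymbol\Sigma_t\mathbf V_t^\top$ be a compact singular value decomposition. Starting from a deterministic $\hat{\mathbf X}_1$, SVR-LMS uses

$$\hat{\mathbf X}_{t+1}=\hat{\mathbf X}_t+\mu\mathbf J_t\odot(\mathbf M_t-\hat{\mathbf X}_t)-\mu\lambda\mathbf U_t\mathbf V_t^\top. \tag{11}$$

Let $R$ be a deterministic bound on the ranks of the iterates, for instance $\min(M,N)$. The next result replaces [1, Theorem 3] and is proved in Appendix C.

**Theorem 2.** *Under the hypotheses of Theorem 1, SVR-LMS satisfies (8) and (9) with $B=\|\boldsymbol\Delta_1\|_F$ and*

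$$\psi=\psi_{svrlms}:=\frac{\mu\sigma}{\sqrt\gamma}+\frac{\alpha+\mu\lambda\sqrt R}{1-q}.$$

The bias bound in [1, Theorem 2] needs no correction.

### D. Proximal LMS

Again starting from a deterministic $\hat{\mathbf X}_1$, PLMS uses

$$\hat{\mathbf X}_{t+1}=\mathbf D_{\mu\lambda}\big(\hat{\mathbf X}_t+\mu\mathbf J_t\odot(\mathbf M_t-\hat{\mathbf X}_t)\big). \tag{12}$$

The replacement for [1, Theorem 4] is also proved in Appendix C.

**Theorem 3.** *Under the hypotheses of Theorem 1, PLMS satisfies (8) and (9) with $B=\|\boldsymbol\Delta_1\|_F$ and*

$$\psi=\psi_{plms}:=\frac{\mu\sigma}{\sqrt\gamma}+\frac{\alpha+\mu\lambda\sqrt r}{1-q}.$$

## IV. Counterexamples and Lower Bounds

This section justifies the changes in Table I. None of it is needed to prove Theorems 1–3.

In Secs. IV-A to IV-C there is no noise, the mask entries are independent, and the targets and iterates are diagonal. A nonnegative diagonal entry of the ASVT state then evolves as

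$$y_{t+1}=y_t+\mu j_t\big(x_t^\star-[y_t-\lambda]_+\big),\qquad j_t\sim\text{Bernoulli}(\rho). \tag{13}$$

Padding with zeros embeds each example in matrices of any larger size.

### A. A Moving Target

Take $M=N=1$, $x_t^\star=\alpha(t-1+1/\mu)$, and $y_1=\lambda$. Let $g_t:=x_t^\star-\hat x_t$ be the lag. Induction in (13) gives

$$y_t\ge\lambda,\qquad g_t\ge\alpha/\mu,\qquad g_{t+1}=(1-\mu j_t)g_t+\alpha. \tag{14}$$

Choose $\rho=4/5$, $\mu=1/2$, $\alpha=1$, and $\lambda=\eta=1/10$. The error is then at least $2$ at all times and on every sample path, whereas

$$\psi_0=\tfrac4{25}+\tfrac53<1.83.$$

Thus (3) fails for every choice of $T$, and (4) fails for all large $t$, however $\mathbf Y_1^\star$ is defined.

For general parameters, (14) gives $\mathbb E[g_t]\to\alpha/p$. By (5), this limit is at least half of the drift term in (10).

The same target refutes [1, Theorems 3 and 4]. In the scalar case, (11) and (12) each differ from the plain LMS step by at most $\mu\lambda$, so

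$$g_{t+1}\ge(1-\mu j_t)g_t+\alpha-\mu\lambda.$$

With the values above and $\hat x_1=0$, it follows that $g_t\ge1.9$ for all $t$. Both published floors [1, (26), (35)] equal $1.75$.

### B. The Transient and the Waiting Time

Take $\mathbf X_t^\star=\mathbf 0$, $\mathbf Y_1=(\lambda+n^{-1/2})\mathbf I_n$, and $\mathbf Y_1^\star=\lambda\mathbf I_n$. Then $B=1$, $\psi_{asvt}=0$, and, for every $\lambda$,

$$\|\boldsymbol\Delta_t\|_F^2=\frac1n\sum_{i=1}^n\prod_{\tau<t}\big(1-\mu[\mathbf J_\tau]_{ii}\big)^2.$$

The products are i.i.d., lie in $[0,1]$, and have mean $q^{2(t-1)}$. The mean-square bound in (9) is therefore an equality. By the law of large numbers, also $\mathbb E\|\boldsymbol\Delta_t\|_F\to q^{t-1}$ as $n\to\infty$. The transient factor thus cannot be reduced even for the mean error.

Now let $n=1$, $\eta=1/4$, and $\lambda\le1/8$, so that the thresholds in (3) and (8) are at most $1/2$. After $k$ observations the error is $(1-\mu)^k\ge1-\mu k$. Reaching either threshold requires at least $1/(2\mu)$ observations, each taking $1/\rho$ slots on average. Hence $\mathbb E[T]\ge1/(2p)$. In comparison, (3) claims $\mathbb E[T]\le4$, while the bound in (8) is at most $8/p$.

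### C. The Threshold Term

This example uses the delay before a coordinate crosses the threshold, an effect described in [3]. Let $\lambda>0$ and $c=\lambda/24$. Take $\mathbf X_t^\star=c\mathbf I_r$ and $\mathbf Y_1=\mathbf 0$, so that $B=\frac{25}{24}\lambda\sqrt r$.

By (13), each diagonal entry satisfies $0\le y_t\le\mu c\sum_{\tau<t}j_\tau$. At $t=1+\lfloor12/p\rfloor$ this gives $\mathbb E[y_t]\le\lambda/2$. By Markov's inequality, the corresponding estimate is zero with probability at least $1/2$. Therefore

$$\mathbb E\|\boldsymbol\Delta_t\|_F\ge\frac1{\sqrt r}\sum_{i=1}^r\mathbb E\big|[\boldsymbol\Delta_t]_{ii}\big|\ge\frac{\lambda\sqrt r}{48}.$$

On the other hand, $q\le e^{-p/2}$ gives $q^{t-1}B\le e^{-11/2}B\le\lambda\sqrt r/192$. Any $\psi$ for which $\mathbb E\|\boldsymbol\Delta_t\|_F\le q^{t-1}B+\psi$ holds at all times is thus at least $\lambda\sqrt r/64$, for every $\rho$ and $\mu$.

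This lower bound concerns (9) uniformly in time. It does not assert a steady-state bias, and the constant $7$ is not claimed to be optimal.

### D. The Noise Term

For $\lambda=\alpha=0$ and any $\sigma$, equations (6) and (7) give

$$\mathbb E\|\boldsymbol\Delta_{t+1}\|_F^2=q^2\,\mathbb E\|\boldsymbol\Delta_t\|_F^2+\mu^2\sigma^2.$$

The root mean-square error converges to exactly $\mu\sigma/\sqrt\gamma$.

### E. Origin of the Discrepancies

The failures above can be traced to four steps in [1].

1. In [1, (75)], the drift of $\mathbf Y_t^\star$ is bounded by $\alpha$. However, a scalar target moving from $-\alpha/2$ to $\alpha/2$ moves it by $2\lambda+\alpha$.
2. The factor $1/2$ in [1, (43)] is dropped in [1, (70), (87), (96)].
3. In [1, (72)], the spectral norm is paired with the Frobenius norm, although its dual is the nuclear norm.
4. When [1, Lemma 1] is applied, $\eta$ is not rescaled by the contraction coefficient.

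## V. Conclusion

The tracking error of ASVT can be controlled through the distance from the state minus the target to a fixed spectral norm ball. The analysis then consists of a block matrix estimate, one convex combination, and a scalar recursion. It yields both conclusions of the published theorem with corrected constants and a mean-square guarantee. The same recursion covers SVR-LMS and PLMS.

## Appendix A: Preliminaries

Define the compact convex set and the distance function

$$\mathcal K:=\{\mathbf Z:\|\mathbf Z\|_2\le\lambda\},\qquad d(\mathbf A):=\min_{\mathbf Z\in\mathcal K}\|\mathbf A-\mathbf Z\|_F.$$

The definition of $\mathbf D_\lambda$ shows that $\mathbf Y-\mathbf D_\lambda(\mathbf Y)\in\mathcal K$ for every $\mathbf Y$. The first lemma shows that $d$ controls the estimation error.

**Lemma 1.** *If $\operatorname{rank}(\mathbf X)\le r$, then every $\mathbf Y$ satisfies*

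$$\|\mathbf D_\lambda(\mathbf Y)-\mathbf X\|_F\le d(\mathbf Y-\mathbf X)+2\lambda\sqrt r.$$

*Proof:* Let $\mathbf Z$ be the point of $\mathcal K$ nearest to $\mathbf Y-\mathbf X$, and let $k=\operatorname{rank}(\mathbf X)$. In singular vector bases of $\mathbf X$, write

$$\mathbf X=\begin{bmatrix}\boldsymbol\Sigma&\mathbf 0\\\mathbf 0&\mathbf 0\end{bmatrix},\qquad \mathbf Z=\begin{bmatrix}\mathbf Z_{11}&\mathbf Z_{12}\\\mathbf Z_{21}&\mathbf Z_{22}\end{bmatrix},\qquad \mathbf Z':=\begin{bmatrix}\lambda\mathbf I_k&\mathbf 0\\\mathbf 0&\mathbf Z_{22}\end{bmatrix}.$$

Since $\|\mathbf Z_{22}\|_2\le\lambda$, we have $\mathbf D_\lambda(\mathbf X+\mathbf Z')=\mathbf X$. By (1),

$$\|\mathbf D_\lambda(\mathbf Y)-\mathbf X\|_F\le\|\mathbf Y-\mathbf X-\mathbf Z'\|_F\le d(\mathbf Y-\mathbf X)+\|\mathbf Z-\mathbf Z'\|_F.$$

Using $\|\mathbf Z_{11}-\lambda\mathbf I_k\|_F^2\le2\lambda^2k+2\|\mathbf Z_{11}\|_F^2$ gives

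$$\|\mathbf Z-\mathbf Z'\|_F^2\le2\lambda^2k+\big(\|\mathbf Z_{11}\|_F^2+\|\mathbf Z_{12}\|_F^2\big)+\big(\|\mathbf Z_{11}\|_F^2+\|\mathbf Z_{21}\|_F^2\big)\le4\lambda^2k,$$

because every row and every column of $\mathbf Z$ has norm at most $\lambda$. ∎

The second lemma solves the scalar recursion common to all three algorithms.

**Lemma 2.** *For constants $\theta,b\ge0$, define*

$$h(u):=\big\|\big((1-p)u,\ s(u+2\theta),\ \mu\sigma\big)\big\|,\qquad \bar u:=5\theta+\frac{\mu\sigma}{\sqrt\gamma}+\frac b{1-q}.$$

*Suppose that $u_t\ge0$ is $\mathcal F_t$-measurable and $\sqrt{\mathbb E[u_{t+1}^2\mid\mathcal F_t]}\le h(u_t)+b$ for all $t\ge1$. For $\eta>0$, let $T:=\inf\{k\ge0:u_{k+1}\le\bar u+\eta\}$. Then*

$$\sqrt{\mathbb E[u_t^2]}\le\bar u+q^{t-1}u_1,\qquad \mathbb E[T]\le\frac{u_1}{(1-q)\eta}.$$

*Proof:* Put $\nu=\mu\sigma/\sqrt\gamma$. For $x\ge0$, the triangle inequality in $\mathbb R^3$ and (5) give

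$$\begin{aligned}h(5\theta+\nu+x)&\le\theta\|(5(1-p),7s,0)\|+\nu\|(1-p,s,\sqrt\gamma)\|+x\|(1-p,s,0)\|\\&\le5\theta+\nu+qx,\end{aligned}$$

where the first norm is at most $5$ because $7^2\le2\cdot5^2$. Taking $x=b/(1-q)+y$ yields

$$h(\bar u+y)+b\le\bar u+qy\qquad\text{for all }y\ge0. \tag{15}$$

Let $v_t=\sqrt{\mathbb E[u_t^2]}$. Since $h^2$ is a quadratic with nonnegative coefficients and $\mathbb E[u_t]\le v_t$, we have $\mathbb E[h(u_t)^2]\le h(v_t)^2$. Minkowski's inequality then gives $v_{t+1}\le h(v_t)+b$. As $h$ is increasing, the first claim follows from (15) by induction.

The event $\{T\ge t\}$ belongs to $\mathcal F_t$, and on it $u_t>\bar u+\eta$. On this event, Jensen's inequality and (15) give

$$\mathbb E[u_{t+1}\mid\mathcal F_t]\le\bar u+q(u_t-\bar u)\le u_t-(1-q)\eta.$$

Since $u_{t+1}\ge0$ and $\{T\ge t+1\}\subseteq\{T\ge t\}$, it follows that

$$(1-q)\eta\,\mathbb P(T\ge t)\le\mathbb E\big[u_t1_{\{T\ge t\}}\big]-\mathbb E\big[u_{t+1}1_{\{T\ge t+1\}}\big].$$

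Summing over $t\ge1$ proves the second claim. ∎

## Appendix B: Convergence of ASVT

*Proof of Theorem 1:* Set $u_t:=d(\mathbf Y_t-\mathbf X_t^\star)$ and $\theta:=\lambda\sqrt r$. Since $\mathbf Y_1^\star-\mathbf X_1^\star\in\mathcal K$, we have $u_1\le B$. By Lemma 1,

$$\|\boldsymbol\Delta_t\|_F\le u_t+2\theta. \tag{16}$$

Write $\mathbf Y_t-\mathbf X_t^\star=\mathbf P_t+\mathbf G_t$, where $\mathbf P_t$ is the nearest point of $\mathcal K$, so that $\|\mathbf G_t\|_F=u_t$. Let $\mathbf Z_t:=\mathbf Y_t-\hat{\mathbf X}_t\in\mathcal K$. These matrices are $\mathcal F_t$-measurable, and $\boldsymbol\Delta_t=\mathbf P_t+\mathbf G_t-\mathbf Z_t$. By (2) and (6),

$$\mathbf Y_{t+1}-\mathbf X_t^\star=\big[(1-p)\mathbf P_t+p\mathbf Z_t\big]+(1-p)\mathbf G_t+\mathbf W_t.$$

The bracket lies in $\mathcal K$ by convexity. Together with A3, this gives

$$u_{t+1}\le\|(1-p)\mathbf G_t+\mathbf W_t\|_F+\alpha.$$

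Minkowski's inequality, (7), and (16) now yield

$$\sqrt{\mathbb E[u_{t+1}^2\mid\mathcal F_t]}\le\sqrt{(1-p)^2u_t^2+s^2(u_t+2\theta)^2+\mu^2\sigma^2}+\alpha.$$

Thus Lemma 2 applies with $b=\alpha$. Its time $T$ has finite mean and is therefore almost surely finite. Since $\bar u+2\theta=\psi_{asvt}$, inequality (16) turns the two conclusions of the lemma into (9) and (8). ∎

## Appendix C: Convergence of SVR-LMS and PLMS

Let $u_t:=\|\boldsymbol\Delta_t\|_F$ and $\mathbf L_t:=(1-p)\boldsymbol\Delta_t+\mathbf W_t$. By (6), the plain LMS step from $\hat{\mathbf X}_t$ lands at $\mathbf X_t^\star+\mathbf L_t$. By (7), $\mathbb E[\|\mathbf L_t\|_F^2\mid\mathcal F_t]=h(u_t)^2$ with $\theta=0$. In view of Lemma 2 and Minkowski's inequality, it suffices to show that $u_{t+1}\le\|\mathbf L_t\|_F+b$ for the appropriate $b$.

*Proof of Theorem 2:* Update (11) gives $\hat{\mathbf X}_{t+1}-\mathbf X_t^\star=\mathbf L_t-\mu\lambda\mathbf U_t\mathbf V_t^\top$, and $\|\mathbf U_t\mathbf V_t^\top\|_F\le\sqrt R$. By A3, one may take $b=\alpha+\mu\lambda\sqrt R$. ∎

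*Proof of Theorem 3:* Update (12) gives $\hat{\mathbf X}_{t+1}=\mathbf D_{\mu\lambda}(\mathbf X_t^\star+\mathbf L_t)$. By (1),

$$\|\hat{\mathbf X}_{t+1}-\mathbf X_t^\star\|_F\le\|\mathbf L_t\|_F+\|\mathbf D_{\mu\lambda}(\mathbf X_t^\star)-\mathbf X_t^\star\|_F\le\|\mathbf L_t\|_F+\mu\lambda\sqrt r,$$

since at most $r$ singular values move, each by at most $\mu\lambda$. By A3, one may take $b=\alpha+\mu\lambda\sqrt r$. ∎
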